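# The Full Basis: Independent and Constant Configuration Counts in Steiner Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Steiner systems of the same order are commonly compared by counting the small configurations they contain. These counts satisfy many linear relations, and some depend only on the order. In 1997, Horak, Phillips, Wallis and Yucas showed that all counts in a Steiner triple system are generated by the counts of *full* configurations, and they conjectured that no generator is redundant. This had been verified for at most eight lines. We prove the conjecture for every number $n$ of lines, at every admissible order $v>9n$. We also prove the companion conjecture on *constant* configurations: for $n\ge4$, the count of an $n$-line configuration depends only on the order exactly when some point lies on at least $n-1$ of its lines. Both results extend to all Steiner systems $S(t,k,v)$, where one further family of constant configurations appears for $t\ge3$. Finally, for each connected full configuration we construct two systems that it separates but that agree on all smaller configurations and on all other connected full configurations of its size.

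## 1 Introduction

A Steiner triple system of order $v$ is a family of triples, called lines or blocks, that covers each pair from a $v$-set exactly once. Its regularity fixes the number of lines, of intersecting pairs of lines and of triangles. The first counts that can vary involve four lines.

However, a count that varies need not carry new information. Consider the *Pasch configuration* $\{oab,ocd,acx,bdx\}$ and its relative $\{oab,ocd,acx,bdy\}$. If the first occurs $p$ times, then the second occurs $v(v-1)(v-3)/4-6p$ times. More generally, Horak, Phillips, Wallis and Yucas [12] expressed every count through the counts of full configurations, in which each point lies on at least two lines. They also exhibited five infinite families whose counts never vary. This leaves two questions: *are all full configurations needed, and which counts are constant?*

The conjectured answers are that all are needed, and that the five families contain every constant configuration with at least four lines; see [12] and the survey [9]. Heinlein and Östergård [11] record both problems as open. They confirm the first conjecture up to eight lines by a rank computation on 623 systems.

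We approach these questions from the viewpoint of Jiang et al. [14], developed for hypergraph neural networks. There, pattern counts are graded coordinates, and an invariant is understood through the coordinates it requires. Levels of the grading are compared using a Pasch trade, or a two-state gadget on every edge of a base graph. We combine the two devices by putting an independent trade on every block of a configuration. Each count becomes a polynomial on a Boolean cube, and for full configurations its top-degree part can be read off exactly. This proves that the **full configurations form a basis**.

With a basis available, a count is constant precisely when its nontrivial coordinates vanish. These coordinates are alternating sums, so the difficulty is to exclude cancellation. We show that, in a suitable grading, all leading contributions have the same sign. Constancy is therefore inherited under two local operations, and a minimal counterexample argument completes the classification. Proofs are in Appendix A, and earlier work is discussed in Appendix B.

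## 2 Configuration Counts and the Coordinate Framework

**Notation and Background.** Fix integers $2\le t<k$. A Steiner system $S(t,k,v)$ is a family of $k$-subsets of a $v$-set, $v\geq k$, that covers each $t$-subset exactly once. Triple systems are the case $(t,k)=(2,3)$. We write $\mathcal S_v$ for the set of systems on $[v]=\{1,\dots,v\}$. The order $v$ is *admissible* if $\binom{k-i}{t-i}$ divides $\binom{v-i}{t-i}$ for $0\le i<t$. There are infinitely many admissible orders. We write $(a)_j=a(a-1)\cdots(a-j+1)$.

### 2.1 Patterns and Full Configurations

Our results concern configurations. The proofs also use patterns, which may have short blocks and isolated points.

**Definition 2.1 (Patterns and configurations).** A *pattern* $P$ consists of a finite point set $V(P)$ and a family of subsets, called blocks, such that each block has between $t+1$ and $k$ points and any two blocks have at most $t-1$ common points. A point is *isolated*, *private* or *shared* if it lies in no block, one block or several blocks, respectively. A pattern is *complete* if all its blocks have $k$ points. A *configuration* is a complete pattern without isolated points, and we identify it with its set of blocks.

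An *embedding* of $P$ in a system $S$ is an injection $V(P)\to V(S)$ that maps each block into a block. Let $\operatorname{emb}(P,S)$ be the number of embeddings. For a configuration $C$, let $N(C,S)$ be the number of sets of blocks of $S$ isomorphic to $C$. Then $\operatorname{emb}(C,S)=|\operatorname{Aut}C|\,N(C,S)$. We call $C$ *constant* if $N(C,S)$ depends only on the order of $S$.

**Definition 2.2 (Full configurations and cores).** A block of a family is *removable* if at most $t$ of its points lie in other blocks of the family. A family with no removable block is *full*. The *core* of a pattern is the union of its full subfamilies, which is again full. A pattern is *acyclic* if its core is empty.

For triple systems this is the usual meaning of "full". Let $\mathcal F_n$ be the set of isomorphism types of full configurations with at most $n$ blocks. It includes the empty configuration, whose count is $1$.

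### 2.2 Generation and Weight

**Definition 2.3 (Weight).** For a pattern $P$, put
$$d(P)=|V(P)|-\sum_{B}(|B|-t),$$
where the sum runs over its blocks. For a full configuration $F$, the term $v^j\operatorname{emb}(F,\cdot)$ has *weight* $j+d(F)$.

**Proposition 2.4 (Generation).** *Let $Q$ be a complete pattern with $n$ blocks and core $F_0$. There are integers $a_{j,F}$, finitely many of them nonzero, such that every system $S$ of every order $v$ satisfies*
$$\operatorname{emb}(Q,S)=\sum_{F\in\mathcal F_n}\sum_{j\ge0}a_{j,F}\,v^j\operatorname{emb}(F,S).$$
*All nonzero terms have weight at most $d(Q)$. Exactly one has weight $d(Q)$; it has $F=F_0$ and a positive coefficient.*

Generation itself is known [12, 3]. We include a proof because we need the statement about weights.

## 3 Full Configurations Form a Basis

Proposition 2.4 shows that the full counts suffice as coordinates. We now show that none can be dropped.

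### 3.1 Linear and Algebraic Independence

**Theorem 3.1 (Basis theorem).** *There is a constant $\gamma=\gamma(t,k)$, with $\gamma(2,3)=9$, such that the following holds for every $n\ge1$ and every admissible $v>\gamma n$. The functions $N(F,\cdot)$, $F\in\mathcal F_n$, are linearly independent on $\mathcal S_v$. They form a basis of the real vector space spanned by the counts of the $n$-block configurations.*

For triple systems, this is the conjecture of Horak, Phillips, Wallis and Yucas. Since independence holds at each single order, it also excludes relations whose coefficients are arbitrary functions of $v$, the form considered in [11].

The bound $9n$ is best possible up to a constant factor. For even $n\ge4$, the dual of a cubic graph on $n$ vertices is a full configuration with $3n/2$ points, so its count vanishes when $v<3n/2$.

Call a nonempty configuration *connected* if it is not a union of two nonempty configurations on disjoint point sets.

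**Corollary 3.2 (No polynomial relations).** *Let $F_1,\dots,F_r$ be pairwise non-isomorphic connected full configurations with at most $n$ blocks, and let $D\ge1$. For admissible $v>\gamma nD$, no nonzero real polynomial of degree at most $D$ vanishes at $(N(F_1,S),\dots,N(F_r,S))$ for all $S\in\mathcal S_v$.*

### 3.2 A Strict Hierarchy with Witness Pairs

A count could still be a non-polynomial function of smaller counts. The next theorem excludes this.

**Theorem 3.3 (Witness pairs).** *Let $F$ be a connected full configuration with $n$ blocks. For every sufficiently large admissible $v$, there are $S,S'\in\mathcal S_v$ such that:*

1. *$N(C,S)=N(C,S')$ for every configuration $C$ with fewer than $n$ blocks;*
2. *$N(G,S)=N(G,S')$ for every connected full $G\not\cong F$ with $n$ blocks;*
3. *$N(F,S)-N(F,S')$ is odd.*

The two triple systems of order 13 used in [14], with 13 and 8 Pasch configurations, are such a pair for $n=4$. Theorem 3.3 supplies a pair for every connected coordinate.

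## 4 Constant Configurations: A Complete Classification

**Theorem 4.1 (Classification).** *A configuration $C$ with $n$ blocks is constant if and only if one of the following holds.*

- **(T1)** *$n\le2$.*
- **(T2)** *$n=3$, and the three blocks have at least $t-2$ common points.*
- **(T3)** *Some $(t-1)$-set $Z$ lies in all blocks but at most one, and every block contains at least $t-2$ points of $Z$.*
- **(T4)** *Some $(t+1)$-set $X$ meets every block in exactly $t$ points.*

*For every other configuration, $N(C,\cdot)$ is nonconstant on $\mathcal S_v$ for all sufficiently large admissible $v$.*

Distinct blocks in (T4) meet $X$ in distinct sets, so this type has at most $t+1$ blocks. For $t=2$ it therefore adds nothing, and we obtain the second conjecture.

**Corollary 4.2 (Five families).** *For $t=2$ and $n\ge4$, an $n$-block configuration is constant if and only if some point lies in at least $n-1$ blocks. For triple systems there are exactly five such configurations: $n$ concurrent lines, and $n-1$ concurrent lines together with a line that avoids their common point and meets $0$, $1$, $2$ or $3$ of them.*

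Type (T4) is needed for $t\ge3$. In an $S(3,4,v)$, any four points that do not form a block determine four blocks, one through each triple. These blocks have no common point, yet the configuration always occurs $v(v-1)(v-2)(v-4)/24$ times.

The main step towards Theorem 4.1 is a closure property. Let $x$ be a private point of a block $B\in C$, and let $y\in V(C)\setminus B$. To *glue $x$ to $y$* is to replace $B$ by $B-x+y$ and discard $x$. This is allowed if the new block meets every other block in at most $t-1$ points.

**Proposition 4.3 (Constancy is inherited).** *Let $C$ be a constant configuration. Then:*

- *(a) $C$ is acyclic;*
- *(b) deleting a removable block, with its private points, gives a constant configuration;*
- *(c) every allowed gluing gives a constant configuration.*

## 5 Conclusion

At all admissible orders above a linear threshold, the relations of Proposition 2.4 account for every linear relation among configuration counts. The connected full configurations are algebraically independent coordinates, and each has its own witness pair. The counts that use no nontrivial coordinate are exactly those of Theorem 4.1. It would be interesting to know whether a witness pair for $F$ can also agree on any prescribed finite set of larger connected full configurations.

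## Limitations

We treat designs of index one only. We do not determine the least order at which independence begins: for eight lines, the computation in [11] already finds it at order 25, whereas our bound starts at 73. We give no explicit thresholds in Theorems 3.3 and 4.1.

## Appendix A. Proofs

Section A.1 states the two external results we use. Section A.2 proves generation, Sections A.3–A.5 prove the results of Section 3, and Sections A.6–A.7 prove those of Section 4.

### A.1 Background on Completion and Discrepancy

**Theorem A.1 (Completion).** *(a) There is $\gamma_0=\gamma_0(t,k)\ge1$ such that, for $u\ge1$, every configuration with at most $u$ points is contained in an $S(t,k,v)$ for every admissible $v\ge\gamma_0u$. (b) For triple systems, every admissible $v\ge2u+1$ suffices.*

Part (a) is stated after Theorem 1.1 of [8] as a consequence of that theorem; see also [15]. Part (b) is the main result of [4].

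For $x,y\in\Omega^n$ and $\omega\in\{0,1\}^n$, let $z^\omega(x,y)$ have $j$th coordinate $x_j$ if $\omega_j=0$ and $y_j$ otherwise.

**Lemma A.2 (Box inequality, cf. [1]).** *Let $\Omega$ be finite and let $h,g_1,\dots,g_n:\Omega^n\to[-1,1]$, where $g_j$ does not depend on the $j$th coordinate. With uniform expectations,*
$$\bigl|\mathbb E_y\,h(y)g_1(y)\cdots g_n(y)\bigr|^{2^n}\le\mathbb E_{x,y}\prod_{\omega\in\{0,1\}^n}h(z^\omega(x,y)).$$

This standard inequality follows from $n$ applications of Cauchy–Schwarz, the $j$th of which removes $g_j$ and duplicates the $j$th variable.

### A.2 Proof of Proposition 2.4

We omit $S$ from the notation and use induction on $|V(Q)|$. If $Q$ is a full configuration, there is nothing to prove. If $x$ is isolated, then
$$\operatorname{emb}(Q)=(v-|V(Q)|+1)\operatorname{emb}(Q-x).\tag{1}$$
Here $Q-x$ has the same core and $d(Q-x)=d(Q)-1$, so induction applies. Note that (1) also holds for incomplete patterns.

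Otherwise, take a removable block $B$ and a $t$-set $Y\subset B$ containing its shared points. Form $Q^-$ by deleting the block $B$ and the points of $B\setminus Y$. It has the same core as $Q$, and $d(Q^-)=d(Q)$.

Given an embedding $\phi$ of $Q^-$, there are $(k-t)!$ ways to map $B\setminus Y$ bijectively to the remaining points of the block through $\phi(Y)$. Record the coincidences with the image of $\phi$ as a partial injection $\sigma$ from $B\setminus Y$ to $V(Q^-)\setminus Y$. Let $Q_\sigma$ result from $Q$ by identifying each $x\in\operatorname{dom}\sigma$ with $\sigma(x)$.

Only those $\sigma$ occur for which the modified block meets every other block $B'$ in at most $t-1$ points. Otherwise the block through $\phi(Y)$ would be $\phi(B')$, forcing $Y\subset B'$. Summing over these $\sigma$ gives
$$\operatorname{emb}(Q)=(k-t)!\operatorname{emb}(Q^-)-\sum_{\sigma\ne\emptyset}\operatorname{emb}(Q_\sigma).$$
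Each $Q_\sigma$ in the sum is complete, has $n$ blocks and fewer points, and satisfies $d(Q_\sigma)<d(Q)$. The claim follows by induction. ∎

### A.3 The Trade Cube

**Lemma A.3 (A trade through a block).** *For every $k$-set $e$ there are configurations $T^0,T^1$ with no common block that cover the same $t$-sets, such that $e\in T^1$ and every other block of $T^0\cup T^1$ meets $e$ in at most $t$ points. They use at most $2k^2$ points, and six points for triple systems.*

*Proof.* For triple systems and $e=abc$, take the Pasch trade
$$T^1=\{abc,\ ab'c',\ a'bc',\ a'b'c\},\qquad T^0=\{a'b'c',\ a'bc,\ ab'c,\ abc'\}.$$

In general, choose a prime $q\in[k,2k]$ and distinct $a_1,\dots,a_k\in\mathbb F_q$. A polynomial $g$ over $\mathbb F_q$ defines the block $\{(i,g(a_i)):i\in[k]\}$. Let $T^1$ come from the polynomials of degree less than $t$, and $T^0$ from the monic polynomials of degree $t$. Identify $e$ with the block of the zero polynomial.

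By interpolation, each family covers exactly the $t$-sets with distinct first coordinates, once each. The other claims hold because distinct polynomials of degree at most $t$ agree in at most $t<k$ places. ∎

Let $H$ be a configuration. Attach such a pair $T_e^0,T_e^1$ to every $e\in H$, using disjoint sets of new points. Blocks attached to distinct $e,e'$ meet inside $e\cap e'$, so $\bigcup_eT_e^1$ is a configuration. Suppose that adding a set $R$ of further blocks completes it to a system of order $v$. Then
$$S(x)=R\cup\bigcup_{e\in H}T_e^{x_e}$$
is a system of order $v$ for every $x\in\{0,1\}^H$. We identify functions of $x$ with their unique multilinear polynomials.

**Lemma A.4 (Top-degree part).** *If $n\ge1$ and $G\in\mathcal F_n$, then*
$$N(G,S(x))=\sum_{\substack{E\subseteq H,\ |E|=n\\E\cong G}}\ \prod_{e\in E}x_e+(\text{terms of degree less than }n).$$

*Proof.* The families $R$, $T_e^0$ and $T_e^1$ are pairwise disjoint. The indicator that a block belongs to $S(x)$ is $1$, $1-x_e$ or $x_e$, according to the family containing it. Thus $N(G,S(x))$ is a sum, over all copies $G'$ of $G$ in the union of these families, of products of at most $n$ indicators. In particular, it has degree at most $n$.

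Suppose $G'$ contributes to $\prod_{e\in E}x_e$, where $|E|=n$. Then $G'$ contains a block $B_e\in T_e^0\cup T_e^1$ for each $e\in E$, and it has no room for other blocks. Every shared point of $B_e$ in $G'$ belongs to a second trade and hence lies in $e$. Since $G'$ is full, $|B_e\cap e|\ge t+1$, so $B_e=e$. Therefore $G'=E$, whose contribution is exactly $\prod_{e\in E}x_e$. ∎

### A.4 Proofs of Theorem 3.1 and Corollary 3.2

*Proof of Theorem 3.1.* Take $\gamma=2k^2\gamma_0$ in general. By Theorem A.1, the trade cube exists at order $v$ for every $H\in\mathcal F_n$. For triple systems, $H$ has at most $3n/2$ points and the trades add at most $3n$, so $v\ge9n+1$ suffices. In particular, $\mathcal S_v\ne\emptyset$.

Suppose that $\sum_Ga_GN(G,\cdot)=0$ is a nontrivial relation on $\mathcal S_v$. Choose $F$ with $a_F\neq0$ and with as many blocks as possible, say $m$. Then $m\ge1$. Evaluate the relation on the trade cube of $H=F$. By Lemma A.4, applied with $m$ in place of $n$, the coefficient of $\prod_{e\in F}x_e$ is $a_F$. This is a contradiction.

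By Proposition 2.4, every $n$-block count lies in the span of the full counts. Conversely, a system of order $v$ has $b=\binom vt/\binom kt\ge v/k\ge n$ blocks. For $F$ with $m\le n$ blocks, the double count of Kelly's lemma gives
$$\binom{b-m}{n-m}N(F,S)=\sum_{C}N(F,C)\,N(C,S),$$
where $C$ ranges over the $n$-block isomorphism types and $N(F,C)$ counts copies of $F$ in $C$. Hence the two spans coincide. ∎

*Proof of Corollary 3.2.* The product $\prod_iN(F_i,S)^{\alpha_i}$ counts tuples of copies. Group the tuples by their union, which is full. For $\sum_i\alpha_i\le D$, this expresses the product as a combination of counts from $\mathcal F_{nD}$. The disjoint union of $\alpha_i$ copies of each $F_i$ has a positive coefficient, and all other unions have fewer points.

Different exponent vectors give non-isomorphic disjoint unions. In a nonzero polynomial, choose a monomial whose disjoint union has the most points. The count of that union has a nonzero coefficient in the expansion of the polynomial, and Theorem 3.1 applies. ∎

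### A.5 Proof of Theorem 3.3

Let $H$ consist of $M=\lfloor\sqrt v\rfloor$ disjoint copies of $F$. Its trade cube exists for large admissible $v$. Write $x_{ji}$ for the variable of the $j$th block in the $i$th copy. We regard $x$ as an element of $\Omega^n$, where $\Omega=\{0,1\}^M$.

Let $\mathcal G$ consist of $\mathcal F_{n-1}$ and the connected full $n$-block configurations. Put $p_G(x)=N(G,S(x))$. The only connected $n$-block subfamilies of $H$ are its $M$ components. So by Lemma A.4, $p_G$ has degree less than $n$ for $G\in\mathcal G\setminus\{F\}$, while
$$p_F(x)=\sum_{i=1}^M\prod_{j=1}^nx_{ji}+(\text{terms of degree less than }n).$$

Define $\Delta p(x,y)=\sum_\omega(-1)^{n-|\omega|}p(z^\omega(x,y))$. A monomial of degree less than $n$ ignores one of the $n$ coordinates, so $\Delta$ annihilates it. Hence
$$\Delta p_G=0\quad(G\ne F),\qquad\Delta p_F(x,y)=\sum_i\prod_j(y_{ji}-x_{ji}).\tag{2}$$

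The vector $(p_G)_{G\in\mathcal G}$ takes at most $v^K$ values, where $K$ is independent of $v$. It is therefore constant on a set $A\subseteq\Omega^n$ of density $\alpha\ge v^{-K}$. Lemma A.2 with $h=1_A$ and all $g_j=1$ shows that all the points $z^\omega(x,y)$ lie in $A$ with probability at least $\alpha^{2^n}$. So we can fix $x$ for which
$$Y=\{y:\ z^\omega(x,y)\in A\text{ for all }\omega\ne(1,\dots,1)\}$$
has density at least $\alpha^{2^n}$. Each condition defining $Y$ ignores some coordinate $y_j$. Thus $1_Y=g_1\cdots g_n$ with $g_j$ as in Lemma A.2.

Apply that lemma again, now with $h(y)=(-1)^{\Delta p_F(x,y)}$. Its right-hand side equals
$$\mathbb E_{y,y'}(-1)^{\sum_i\prod_j(y'_{ji}-y_{ji})}=(1-2^{1-n})^M,$$
because the $M$ products are independent and each is odd with probability $2^{-n}$. If $h=1$ throughout $Y$, we obtain $v^{-4^nK}\le(1-2^{1-n})^M$, which is false for large $v$.

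Hence $\Delta p_F(x,y)$ is odd for some $y\in Y$. For this $y$, every $p_G$ takes the value $p_G(x)$ at all $z^\omega$ with $\omega\ne(1,\dots,1)$. Therefore $\Delta p_G(x,y)=p_G(y)-p_G(x)$. By (2), the systems $S(x)$ and $S(y)$ satisfy conditions 2 and 3 and agree on $\mathcal F_{n-1}$. Condition 1 follows from Proposition 2.4. ∎

### A.6 Proof of Proposition 4.3

Consider the functions on Steiner systems of all orders that are finite real combinations of terms $v^j\operatorname{emb}(F,\cdot)$ with $F$ full. By Theorem 3.1, this expansion is unique: in a vanishing combination, the polynomial multiplying each $\operatorname{emb}(F,\cdot)$ vanishes at all large admissible $v$.

The *variable part* of such a function consists of its nonzero terms with $F\ne\emptyset$. Call the function *trivial* if there are none. A trivial function depends only on $v$. By Theorem 3.1, a nontrivial function is nonconstant on $\mathcal S_v$ for every large admissible $v$. Thus $C$ is constant exactly when $\operatorname{emb}(C)$ is trivial. This also shows that the last sentence of Theorem 4.1 follows from the classification.

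Call a function *$m$-coherent* if it is trivial, or if the terms of greatest weight $w$ in its variable part all have coefficients of sign $(-1)^{m-w}$. Two facts follow directly.

- **(S1)** A combination of $m$-coherent functions with positive coefficients is $m$-coherent. It is trivial only if every summand is trivial.
- **(S2)** If $f$ is $(m-1)$-coherent and $a\in\mathbb R$, then $-f$ and $(v-a)f$ are $m$-coherent. They are trivial only if $f$ is trivial.

For a family $\mathcal A$ of blocks, put $d(\mathcal A)=|\bigcup\mathcal A|-\sum_{B\in\mathcal A}(|B|-t)$. Call a pattern *sparse* if $d(\mathcal A)\ge t$ for each of its nonempty subfamilies.

In an acyclic pattern, every subfamily can be ordered so that each block meets the union of its predecessors in at most $t$ points. The first block then contributes $t$ to $d$, the second at least $1$, and the others at least $0$. So acyclic patterns are sparse, and they satisfy
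$$d(\mathcal A)\ge t+1\quad\text{whenever }|\mathcal A|\ge2.\tag{3}$$

**Lemma A.5 (Patterns with a core).** *If $P$ is sparse and has a nonempty core, then $\operatorname{emb}(P)$ is nontrivial and $d(P)$-coherent.*

*Proof.* A *completion* of $P$ is a complete pattern $Q$ with $V(Q)\supseteq V(P)$ such that every block of $P$ lies in a block of $Q$, every block of $Q$ contains a block of $P$, and no new point is isolated.

An embedding of $P$ in $S$ determines one completion, up to isomorphisms fixing $V(P)$ pointwise: take the blocks of $S$ that contain the images of the blocks of $P$. The embedding extends to this completion and to no other. The number of extensions is the number $a_Q$ of automorphisms of $Q$ fixing $V(P)$ pointwise. Therefore
$$\operatorname{emb}(P)=\sum_Q a_Q^{-1}\operatorname{emb}(Q),$$
with one summand for each of the finitely many types of completion.

For a block $D$ of $Q$, let $\mathcal A_D$ be the family of blocks of $P$ inside $D$, and let $U_D=\bigcup\mathcal A_D$. These families partition the blocks of $P$. Since $|V(Q)|\le|V(P)|+\sum_D(k-|U_D|)$, sparsity gives
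$$d(Q)\le|V(P)|-\sum_D(|U_D|-t)\le|V(P)|-\sum_D\sum_{B\in\mathcal A_D}(|B|-t)=d(P).$$
By Proposition 2.4, no term has weight above $d(P)$, and all contributions of weight $d(P)$ are positive.

Finally, padding each block with its own new points gives a completion with $d(Q)=d(P)$ and a nonempty core. It contributes a term of weight $d(P)$ to the variable part. ∎

**Lemma A.6 (One-point recursion).** *Let $x$ be a private point of a block $B$ in an acyclic pattern $P$. Form $P-x$ by deleting $x$, and discard the block $B-x$ if it has only $t$ points. Then $P-x$ is acyclic, $d(P-x)=d(P)$, and*
$$\operatorname{emb}(P)=(k-|B|+1)\operatorname{emb}(P-x)-\sum_{y\in I}\operatorname{emb}(P_y)\tag{4}$$
*for some $I\subseteq V(P)\setminus B$. Each $P_y$ is a sparse pattern on $V(P)-x$ with $d(P_y)=d(P)-1$. If $P$ is a configuration, the result of every allowed gluing of $x$ occurs among the $P_y$.*

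*Proof.* The claims about $P-x$ follow from the definitions. Given an embedding $\phi$ of $P-x$, the set $\phi(B-x)$ lies in a unique block of $S$. Choose one of the $k-|B|+1$ other points of that block. The choices outside the image of $\phi$ correspond to embeddings of $P$. Every other choice is $\phi(y)$ for a unique $y\in V(P)\setminus B$. So we must subtract, for each such $y$, the number $w_y$ of embeddings of $P-x$ that map $B-x+y$ into a block.

Start with $U=B-x+y$ and $\mathcal A=\{B\}$. While some block $B'\notin\mathcal A$ of $P$ meets $U$ in at least $t$ points, add $B'$ to $\mathcal A$ and replace $U$ by $U\cup B'$. Each embedding counted by $w_y$ maps the final set $U$ into one block. If $|U|>k$, then $w_y=0$. Otherwise put $y$ in $I$, and let $P_y$ have as blocks $U$ and the blocks outside $\mathcal A$. This is a pattern, and $w_y=\operatorname{emb}(P_y)$. For an allowed gluing, nothing is added to $\mathcal A$.

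We claim that
$$|U|-t=\sum_{B'\in\mathcal A}(|B'|-t).\tag{5}$$
This is clear if $\mathcal A=\{B\}$. Otherwise, each added block $B'$ increases $|U|$ by at most $|B'|-t$, which gives "$\le$". Since $U\supseteq(\bigcup\mathcal A)-x$, inequality (3) gives "$\ge$". Thus (5) holds, and $d(P_y)=d(P)-1$.

It remains to check sparsity. Let $\mathcal C$ be a nonempty subfamily of $P_y$. If $U\notin\mathcal C$ or $\mathcal C=\{U\}$, then $d(\mathcal C)\ge t$. Otherwise, $\mathcal C'=(\mathcal C\setminus\{U\})\cup\mathcal A$ consists of at least two blocks of $P$, and $\bigcup\mathcal C\supseteq(\bigcup\mathcal C')-x$. By (5) and (3), $d(\mathcal C)\ge d(\mathcal C')-1\ge t$. ∎

**Lemma A.7 (No cancellation).** *For every sparse pattern $P$, the function $\operatorname{emb}(P)$ is $d(P)$-coherent. If $P$ is acyclic and $\operatorname{emb}(P)$ is trivial, then every embedding count on the right of (1) or (4), applied to $P$, is trivial.*

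*Proof.* Use induction on $|V(P)|$. The pattern with no points is immediate, and Lemma A.5 handles nonempty cores. An acyclic pattern with a block has a removable block, and this block has a private point because it has at least $t+1$ points. Thus in every remaining case (1) or (4) applies.

Take any such identity. By induction and (S2), each summand on its right, taken with its sign and factor, is $d(P)$-coherent. Both claims follow from (S1) and (S2). ∎

*Proof of Proposition 4.3.* A nonempty core would give a term in the variable part of $\operatorname{emb}(C)$ by Proposition 2.4. This proves (a). Part (c) follows from Lemmas A.6 and A.7.

For (b), delete $k-t$ private points of the removable block one at a time. The block is discarded at the last step. Then delete any isolated points. By Lemma A.7, each step preserves triviality, and the pattern stays acyclic throughout. ∎

### A.7 Proof of Theorem 4.1

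Call a configuration *listed* if it satisfies one of (T1)–(T4).

**Part (i): listed configurations are constant.** A nonempty full configuration has at least three blocks, and at least four if $t=2$. So Proposition 2.4 handles (T1), and it handles (T2) for $t=2$. From now on, let $n\ge3$.

Consider (T3) for $t=2$, with $Z=\{o\}$, and put $r=(v-1)/(k-1)$. If all blocks contain $o$, the number of embeddings is $v\,(r)_n\,((k-1)!)^n$. Otherwise, let the block $L$ avoiding $o$ meet $j$ other blocks. Embed $L$, then $o$, then these $j$ blocks. The remaining blocks are chosen among the $r-k$ blocks through the image of $o$ that miss the image of $L$. The total is
$$v(v-1)(v-k)\,((k-2)!)^{j+1}\,(r-k)_{n-1-j}\,((k-1)!)^{n-1-j}.$$

For general $t$, a configuration of type (T2) or (T3) has a $(t-2)$-set $W$ common to all blocks, chosen inside $Z$ in type (T3). Fix the image of $W$ in one of $(v)_{t-2}$ ways. The blocks through this image, with the image deleted, form an $S(2,k-t+2,v-t+2)$. Deleting $W$ from the configuration leaves a configuration of the same type for these parameters. So the case $t=2$ applies.

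In type (T4), an embedding maps $X$ to a set contained in no block, since otherwise two blocks would have the same image. There are $(v)_t(v-k)$ such injections of $X$. For each of them, the blocks through the different $t$-subsets of the image are distinct. Any two already share $t-1$ points of the image, so they are disjoint outside it. Each injection therefore has $((k-t)!)^n$ extensions.

**Part (ii): constant configurations are listed.** Choose an unlisted constant configuration $C$ with the fewest blocks, and subject to this with the fewest points. It has $n\ge3$ blocks, and by Proposition 4.3(a) one of them is removable.

**Claim 1: $n\ge4$.** Suppose $C=\{B_1,B_2,B_3\}$, with $B_1$ removable, and let $x$ be a private point of $B_1$. Put $s=|B_1\cap B_2\cap B_3|$ and $m_{ij}=|B_i\cap B_j|$. A three-block configuration is listed exactly when its blocks have at least $t-2$ common points, so $s\le t-3$. Removability gives $m_{12}+m_{13}-s\le t$. Hence $m_{12}$ and $m_{13}$ are not both $t-1$, and we may assume $m_{12}\le t-2$.

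If $B_2$ has a private point, glue $x$ to it. Otherwise $k=m_{12}+m_{23}-s$. Then $m_{23}-s\ge3$, so $s\le t-4$. Moreover, counting the shared points of $B_3$ gives $k\ge m_{13}+m_{23}-s$, so $m_{13}\le m_{12}\le t-2$. We may therefore glue $x$ to a point of $(B_2\cap B_3)\setminus B_1$.

In both cases the new blocks have at most $t-3$ common points. By Proposition 4.3(c), we have an unlisted constant configuration with fewer points, a contradiction.

**Claim 2: two blocks of $C$ that both have private points meet in $t-1$ points.** Otherwise we may glue a private point of one to a private point of the other. By Proposition 4.3(c) and minimality, the result has type (T3) or (T4). Every point of its set $Z$ or $X$ lies in at least $n-1\ge3$ blocks, whereas the glued point lies in two. So the same set shows that $C$ is listed, a contradiction.

Now fix a removable block $B$, and let $Y$ be its set of shared points. Then $|Y|\le t$, and $B$ has a private point. By Proposition 4.3(b) and minimality, $C'=C\setminus\{B\}$ is listed. We distinguish three cases, and in each we select $m\ge3$ blocks $A_1,\dots,A_m$ of $C'$.

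- **Case I.** $C'$ has type (T4). Select all its blocks, and write $A_i\cap X=X-p_i$. The points $p_i$ are distinct.
- **Case II.** Case I fails, and $C'$ has type (T3) with at least three blocks containing $Z$. Select the blocks containing $Z$.
- **Case III.** Both cases fail. Then $C'$ has three blocks, whose common intersection $W$ has exactly $t-2$ points. Select all three.

Let $D_i$ be the set of points of $A_i$ that are private in $C'$. It is nonempty in each case. In Case I it is $A_i\setminus X$. In Case II, $A_i\setminus Z$ has at least two points, of which at most one is shared in $C'$. In Case III, $A_i\setminus W$ has at least three points, of which at most two are shared in $C'$.

Call $A_i$ *touched* if $B$ meets $D_i$. In that event $Y$ contains a point of $A_i$ that lies in no other block of $C'$.

**Claim 3: some $A_i$ is untouched.** Suppose all are touched. As $m\ge3$, every $A\in C'$ misses at least two points of $Y$, so
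$$|A\cap B|\le|Y|-2\le t-2.$$
By Claim 2, no block of $C$ other than $B$ has a private point.

The block $B$ has $k-|Y|\ge t+1-|Y|$ private points, and $A_1\setminus B$ is at least as large. Glue $t+1-|Y|$ of them, one at a time, to distinct points of $A_1\setminus B$. These gluings are allowed, because every intersection with the modified block has at most $(|Y|-2)+(t+1-|Y|)=t-1$ points. The result is constant by Proposition 4.3(c). It is also full, contradicting Proposition 4.3(a).

**The final contradiction.** An untouched $A_i$ has a private point in $C$, so Claim 2 gives $|A_i\cap B|=t-1$. Let $A_1$ be untouched. Then $Y$ has at most one point outside $A_1$, so at most one selected block is touched. We may assume that $A_2$ is also untouched.

*Case I.* For each untouched $A_i$, we have $B\cap A_i\subseteq X-p_i$. Also $B\cap X\subseteq Y$, and $|B\cap X|=t$ would make $C$ of type (T4). Hence $Z=B\cap X$ has $t-1$ points and avoids $p_i$ for every untouched $A_i$. So only two selected blocks are untouched, and $m=3$. The set $Z$ lies in $B$, $A_1$ and $A_2$, while $A_3$ contains $t-2$ of its points. Thus $C$ has type (T3), a contradiction.

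*Case II.* We have $Z\not\subseteq B$, since otherwise $C$ has type (T3). It follows that $B$ meets $A_i\setminus Z$ for every $i$. For a touched block this holds by definition, and for an untouched block it holds because $|A_i\cap B|=t-1$. The sets $A_i\setminus Z$ are pairwise disjoint. So $i=2,3$ give two points of $Y$ outside $A_1$, a contradiction.

*Case III.* By Claim 2, $Z=A_1\cap A_2$ has $t-1$ points, and $Z\cap A_3=W$. Again $Z\not\subseteq B$, since otherwise $C$ has type (T3). So $B$ contains a point $q_i\in A_i\setminus Z$ for $i=1,2$. Since $A_i$ is untouched, $q_i$ is shared in $C'$ and therefore lies in $A_3$. The $(t+1)$-set $Z\cup\{q_1,q_2\}$ now meets each of $A_1,A_2,A_3$ in exactly $t$ points. This puts $C'$ in Case I, a contradiction. ∎

## Appendix B. Related Work

Our results draw on three lines of earlier work.

**Configuration counts in designs.** Grannell, Griggs and Mendelsohn [10] determined the four-line counts in triple systems, and Danziger et al. [6] determined the five-line counts. Horak et al. [12] proved generation for triple systems, checked independence through six lines and exhibited the five constant families. Beezer [3] extended generation to general designs. Heinlein and Östergård [11] verified independence through eight lines, the best earlier result we know. The new results here are independence for every size, the witness pairs, and the completeness of the list of constant configurations.

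**Pattern counts as coordinates.** For graphs, the algebraic independence of connected subgraph counts goes back to Whitney [17], and Erdős, Lovász and Spencer [7] proved a strong form for densities. Corollary 3.2 is the analogue of the algebraic statement for Steiner systems. Jiang et al. [14] use pattern counts to organize hypergraph invariants, with separating examples based on a Pasch trade and on the gadgets of Cai, Fürer and Immerman [5]. Their viewpoint and examples suggested the trade cube, although our proofs use none of their theorems.

**Trades, completion and weight.** The polynomial trade in Lemma A.3 is a standard transversal-design construction, close to the clique exchange of Keevash [16]. The completion theorems are due to Bryant and Horsley [4], Keevash [15], and Glock, Kühn, Lo and Osthus [8]. The discrepancy estimate in Section A.5 is the bound of Babai, Nisan and Szegedy [1] for the generalized inner product. The function $d$ is a predimension in the sense of Hrushovski [13], used for Steiner systems by Baldwin and Paolini [2]. Lemma A.7 parallels the deletion–contraction proof that the coefficients of a chromatic polynomial alternate in sign.
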